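# A short proof of the Mizera–Müller theorem on breakdown points of M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mizera and Müller (1999) determined, to within one observation, the fixed-design breakdown point of a regression M-estimator. Their score function is even, nondecreasing on the positive half-line, unbounded, subadditive up to a constant, and regularly varying with exponent $r\in[0,1]$. A short, self-contained proof of their theorem is given. Both bounds come from one inequality, applied once to the replaced observations and once to the remaining ones. All exponents are treated together, and regular variation enters only through its definition. The exact breakdown points for $r=0$ and, when all minimizers are counted, for the $L_1$ and Huber estimators follow in a few more lines.

*AMS subject classification:* Primary: 62F35; Secondary: 62J05.

*Key words and phrases:* Breakdown point, Fixed design, M-estimator, Regular variation, Subadditivity.

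## 1 Introduction

Let observations $y\in\mathbb R^N$ follow the *linear model*
$$y=X\beta+\varepsilon ,$$
in which $\beta\in\mathbb R^p$ is to be estimated and the *design* $X\in\mathbb R^{N\times p}$ has known rows $x_1^T,\dots,x_N^T$. A continuous *score function* $\varphi:\mathbb R\to\mathbb R$ gives rise to the *M-estimator*
$$\widehat\beta(y,X)=\arg\min_\beta D(\beta,y),\qquad D(\beta,y)=\sum_{n=1}^N\varphi(y_n-x_n^T\beta),$$
understood as the set of all minimizers. If $\varphi(u)\to\infty$ as $|u|\to\infty$, which is always the case below, this set is nonempty: a continuous coercive function is being minimized over the column space of $X$. The estimator is *regression equivariant*, that is, $\widehat\beta(y+Xb,X)=\widehat\beta(y,X)+b$.

When the design is fixed, only the responses can be corrupted. Write $B(y,M)$ for the set of vectors differing from $y$ in at most $M$ coordinates. The *breakdown point* is
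$$\varepsilon^*(\widehat\beta,y,X)=\frac1N\min\Big\{M\ge 0:\ \bigcup_{\tilde y\in B(y,M)}\widehat\beta(\tilde y,X)\ \text{ is unbounded}\Big\}.$$

Huber (1984) studied the breakdown of M-estimators of location. He et al. (1990) and Ellis and Morgenthaler (1992) treated $L_1$-type regression at fixed designs. Mizera and Müller (1999) obtained the general theorem, stated in Section 2. Their proof, the only one known to us at this generality, separates $r=0$ from $r>0$ in each of the two bounds. It draws on the uniform convergence theorem for regularly varying functions, on Müller's (1995) bound for equivariant estimators, and on a combinatorial formula for the case $r=0$. (We quote their statements by the numbers in the preprint version.)

The proof given here needs none of these three results and makes no distinction between exponents. It rests on two observations.

1. If the fitted values are sorted *before* passing to the limit, the terms that make $r=0$ exceptional can occur only with the harmless sign. Monotonicity then reduces the lower bound to a limit along one fixed ray.
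2. By equivariance, the replaced and the untouched observations can exchange roles. The inequality behind the lower bound therefore also yields the upper bound.

Several ingredients are borrowed. The inequality in question, Lemma 1 below, is essentially (9) of Mizera and Müller, and we include its three-line proof. The passage to a limiting direction, the contamination along a ray, and the use of one extra index to break a tie are also theirs. They use sorting as well, but for another purpose, namely comparing different exponents. Splitting a vector $Xb$ into two complementary contaminations is the classical device for equivariant estimators (Rousseeuw and Leroy, 1987; Müller, 1995). Closely related inequalities and splittings underlie the null space property in sparse recovery (Gribonval and Nielsen, 2007; Liu, Jin and Gu, 2015). Squeezing a monotone function between two dilations is a standard step in regular variation. Our contribution is the way these ideas are combined.

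Section 2 states the theorem, and Section 3 explains the role of its assumptions. Section 4 concerns cases in which the exact value can be found. All proofs are in Section 5, where that of the theorem comes first and can be read directly after Section 2.

## 2 The main result

The assumptions are those of Mizera and Müller.

**(A)** The function $\varphi$ is even and nonnegative, and it is nondecreasing on $[0,\infty)$.

**(B)** It is unbounded.

**(C)** For some $L>0$, the inequality $\varphi(s+t)\le\varphi(s)+\varphi(t)+L$ holds whenever $s,t\ge0$.

**(D)** For some $r\ge0$ and every $u>0$, $\ \varphi(tu)/\varphi(t)\to u^r$ as $t\to\infty$.

With $0^0=0$, and with $E$ ranging over the subsets of $\{1,\dots,N\}$, put
$$\mathcal M(X,r)=\min\Big\{\operatorname{card}E:\ \sum_{n\in E}|x_n^Tb|^r\ge\sum_{n\notin E}|x_n^Tb|^r\ \text{ for some } b\ne0\Big\}.$$

**Theorem 1** (Mizera and Müller, 1999). *Let $\varphi$ satisfy (A)–(D) with $r\in[0,1]$. Then, for every design $X$ and every $y\in\mathbb R^N$,*
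$$\frac{\mathcal M(X,r)}N\le\varepsilon^*(\widehat\beta,y,X)\le\frac{\mathcal M(X,r)+1}N .\tag{1}$$

When $X$ has rank $p$, the proof gives (1) also for every single-valued estimator obtained by selecting a minimizer, whatever the selection rule.

## 3 Role of the regularity conditions

Conditions (A) and (C) supply a triangle inequality. Conditions (A) and (B) extend (D) to
$$\varphi(tu)/\varphi(t)\to|u|^r\qquad\text{for every fixed real }u,\text{ including }u=0. \tag{2}$$
Continuity serves only to ensure that minimizers exist, and no derivative of $\varphi$ is used.

For $r=0$, the limit in (2) is discontinuous at the origin, so $u$ cannot be replaced by a sequence $u_k\to0$. For instance, with the Cauchy score $\varphi(u)=\log(1+u^2)$ and $u_k=t_k^{-1/2}$, the ratio $\varphi(t_ku_k)/\varphi(t_k)$ tends to $1/2$ as $t_k\to\infty$. This is the obstacle that sorting removes.

Mizera and Müller remark that their upper bound survives without (C). This is not part of Theorem 1, but it also has a short proof.

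**Proposition 1.** *The upper bound in (1) holds under (A), (B) and (D), for any $r\ge0$.*

## 4 Special cases: exact values

The left-hand side of (1) is the exact value in the following situations.

**Theorem 2.** *The equality $\varepsilon^*(\widehat\beta,y,X)=\mathcal M(X,r)/N$ holds for all $y$ and $X$ if either*

*(a) $\varphi$ satisfies (A)–(D) with $r=0$; or*

*(b) $\varphi$ satisfies (A), is Lipschitz with constant $c>0$, and equals $c|u|+d$ for some constant $d$ and all large $|u|$, so that $r=1$.*

Part (a) is Theorem 2 of Mizera and Müller. By definition, $\mathcal M(X,0)=\lceil s/2\rceil$, where $s$ is the least number of nonzero coordinates of $Xb$ over $b\neq0$.

Part (b) relies on the convention that all minimizers are counted. It covers the $L_1$ estimator, which is their Theorem 3, and the Huber estimator, for which their preprint conjectures the equality. We claim no priority for the latter case; see Flores (2015) for error bounds and breakdown results on both estimators.

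The right-hand side of (1) can also be attained. The next example uses the same kind of tie as Counter-example 1 of Liu, Jin and Gu (2015).

**Proposition 2.** *For $X=(1,1,2)^T$ and $\varphi(u)=|u|+\sqrt{|u|}$, one has $\mathcal M(X,1)=1$ and $\varepsilon^*(\widehat\beta,y,X)=2/3$ for all $y\in\mathbb R^3$.*

## 5 Proofs

Replacing $\varphi$ by $\varphi+L$ affects neither the estimator nor the assumptions. After this replacement, $\varphi(s+t)\le\varphi(|s|+|t|)\le\varphi(s)+\varphi(t)$ for all real $s,t$. Since $\varphi$ is even, it follows that
$$|\varphi(s+t)-\varphi(s)|\le\varphi(t).\tag{3}$$

For $v\in\mathbb R^N$, let $v_E$ agree with $v$ on $E$ and vanish on the complement $E^c$. Put $\Phi(v)=\sum_{n=1}^N\varphi(v_n)$ and
$$G_E(v)=\sum_{n\notin E}\varphi(v_n)-\sum_{n\in E}\varphi(v_n),\qquad g_E(v)=\sum_{n\notin E}|v_n|^r-\sum_{n\in E}|v_n|^r .$$
Thus $\mathcal M=\mathcal M(X,r)$ is the least size of a set $E$ with $g_E(Xb)\le0$ for some $b\ne0$. By (2), $G_E(tv)/\varphi(t)\to g_E(v)$ for each fixed $v$. Hence
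$$g_E(v)>0\quad\Longrightarrow\quad G_E(tv)\to\infty\ \text{ as }t\to\infty.\tag{4}$$

**Lemma 1.** *If $\tilde y$ agrees with $y$ outside $E$, then $G_E(X\beta)\le2\Phi(y)$ for every $\beta\in\widehat\beta(\tilde y,X)$.*

**Proof.** Let $v=X\beta$. By (3),
$$\varphi(\tilde y_n-v_n)-\varphi(\tilde y_n)\ \ge\ \begin{cases}-\varphi(v_n), & n\in E,\\ \varphi(v_n)-2\varphi(y_n), & n\notin E.\end{cases}$$
The left-hand sides add up to $D(\beta,\tilde y)-D(0,\tilde y)\le0$. □

**Proof of Theorem 1.** If $X$ has a nontrivial kernel, then $\mathcal M=0$ and $\widehat\beta(y,X)$ is itself unbounded, so (1) holds. Assume that $X$ has rank $p$.

*Lower bound.* Suppose that $M<\mathcal M$ replacements cause breakdown. Lemma 1 provides vectors $\beta^k$ with $t_k=\|\beta^k\|\to\infty$, and sets $E_k$ of size $M$, such that
$$G_{E_k}(X\beta^k)\le2\Phi(y).$$
By (A), this remains true if $E_k$ is replaced by the indices of the $M$ largest values $|x_n^T\beta^k|$. Make this replacement, and pass to a subsequence along which $E_k=E$ is constant and $\beta^k/t_k\to b\ne0$.

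Let $v=Xb$. Since $M<\mathcal M$, we have $g_E(v)>0$, so some coordinate of $v$ outside $E$ is nonzero. The coordinates in $E$ are at least as large in absolute value, so *none of them vanishes*.

Choose $\lambda>1$ so close to $1$ that $w=\lambda v_E+\lambda^{-1}v_{E^c}$ still satisfies $g_E(w)>0$. As $x_n^T\beta^k/t_k\to v_n$, for all large $k$ we have
$$|x_n^T\beta^k|\le t_k|w_n|\quad(n\in E),\qquad\quad |x_n^T\beta^k|\ge t_k|w_n|\quad(n\notin E),$$
the second inequality being trivial when $v_n=0$. Now (A) and (4) give the contradiction
$$2\Phi(y)\ge G_E(X\beta^k)\ge G_E(t_kw)\to\infty .$$

*Upper bound.* Take $v=Xb\ne0$ and a set $E$ of size $\mathcal M$ with $g_E(v)\le0$. If $g_E(v)=0$, its two sums are equal and therefore both positive; in that case move into $E$ one index $n\notin E$ with $v_n\ne0$. In either case we now have
$$\operatorname{card}E\le\mathcal M+1,\qquad g_{E^c}(v)=-g_E(v)>0.\tag{5}$$

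The vectors $y+tv_E$ lie in $B(y,\mathcal M+1)$. Pick any $\beta^t\in\widehat\beta(y+tv_E,X)$. By equivariance, $\beta^t-tb$ is a minimizer for the data $y-tv_{E^c}$, which agree with $y$ outside $E^c$. Using (3), and then Lemma 1 *for the set $E^c$*, we obtain
$$G_{E^c}(tv)\le G_{E^c}(X\beta^t-tv)+\Phi(X\beta^t)\le2\Phi(y)+\Phi(X\beta^t).$$
The left-hand side tends to infinity by (4) and (5). Hence $\|\beta^t\|\to\infty$. □

The remaining proofs concern only the supplementary statements of Sections 3 and 4.

**Proof of Proposition 1.** Condition (C) was not needed for (4), for the reduction to rank $p$, or for the choice of $v=Xb$ and $E$ in (5). Choose $\lambda>1$ such that $w=\lambda^{-1}v_E+\lambda v_{E^c}$ satisfies $g_{E^c}(w)>0$, and let $y^t=y+tv_E$. If minimizers $\beta^t\in\widehat\beta(y^t,X)$ stayed bounded, then (A) would give, for large $t$,
$$\sum_{n\in E}\varphi(tw_n)\le D(\beta^t,y^t)\le D(tb,y^t)\le\Phi(y)+\sum_{n\notin E}\varphi(tw_n).$$
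This says that $G_{E^c}(tw)\le\Phi(y)$, contrary to (4). □

**Proof of Theorem 2.** In case (b), $\varphi(u)-c|u|$ is bounded, so (A)–(D) hold with $r=1$. By Theorem 1, it suffices in both cases to show that $\mathcal M$ replacements cause breakdown. Suppose they do not. Take $b\ne0$, $v=Xb$ and $E$ of size $\mathcal M$ with $g_E(v)\le0$. Then minimizers $\beta^t\in\widehat\beta(y+tv_E,X)$ stay bounded. It is enough to exhibit unbounded minimizers for data in $B(y,\mathcal M)$.

(a) Here $g_E(v)\le0$ means that $v_{E^c}$ has no more nonzero coordinates than $v_E$. So $y-tv_{E^c}\in B(y,\mathcal M)$, and these data have the unbounded minimizers $\beta^t-tb$.

(b) Keep the data $y+tv_E$ and move from $\beta^t$ to $\beta^t+tb/2$. For $n\in E$, the residual changes from $tv_n+e_n^t$ to $tv_n/2+e_n^t$, where $e_n^t=y_n-x_n^T\beta^t$ is bounded. For large $t$, its score therefore falls by exactly $ct|v_n|/2$. For $n\notin E$, the score rises by at most $ct|v_n|/2$. The total change is at most $ct\,g_E(v)/2\le0$, so the unbounded vectors $\beta^t+tb/2$ are minimizers too. □

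**Proof of Proposition 2.** The score function satisfies (A)–(D) with $r=1$, and it satisfies (3) without any added constant. The set $E=\{3\}$ gives $\mathcal M(X,1)=1$. For every one-element set $E$,
$$G_E(X\beta)\ge2\varphi(\beta)-\varphi(2\beta)=(2-\sqrt2)\sqrt{|\beta|}.$$
By Lemma 1, one replacement cannot cause breakdown. By Theorem 1, two can. □
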